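\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\title{Coherent Inductive Agents:\\ Market Disagreement Replaces Random Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that acts on its own forecasts gets no feedback about the actions it turns down. Bounded inductive rationality (Oesterheld, Demski and Conitzer, 2023) handles this without randomization, but it provides neither probabilistic beliefs nor learning rates. Its authors asked whether it can be modified to imply coherence properties like those of logical induction. We show that the direct combination of the two criteria is unsatisfiable, and that adding an error bar to each forecast removes the conflict. The resulting criterion implies bounded inductive rationality, calibration, and respect for every correct claim about every action, taken or not. A deterministic prediction market satisfies it. With $K$ actions, $N$ hypotheses and $T$ rounds, the market keeps the total width of the bars on chosen actions below any given $B$, while a correct hypothesis falls outside the bars by a total of $O(KT\log N/B)$. An agent using these bars earns what any correct hypothesis promises, less $O(\sqrt{KT\log N})$. For large hypothesis classes, both bounds are optimal up to constants, even among randomized agents.
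\end{abstract}

\section{Introduction}
A learning agent usually has two jobs. It has to form beliefs about what each of its actions would lead to, and it has to choose among those actions. We would like the beliefs to be coherent and well calibrated, and the choices to follow from the beliefs.

For the first job there is a very general theory. A logical inductor treats its probabilities as market prices, and sets them so that no efficient trader can make unbounded profit at bounded risk \citep{garrabrant2016}. This one requirement implies calibration and many other forms of coherence. It does not assume that the agent can represent its environment.

The theory does not extend directly to the second job, because bets on an action are settled only if the action is taken. An agent that wrongly believes an action to be bad will avoid it, and no trader can profit from the mistake. The usual remedy is to act at random some of the time. This asks the agent to let a coin overrule its beliefs, even when none of its hypotheses disputes them.

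\citet{oesterheld2023} developed a theory of the second job that needs no coins. Each hypothesis recommends an action and promises a reward. A \emph{boundedly rational inductive agent} (BRIA) states an estimate of its own reward, must not overestimate on average, and may keep rejecting a higher promise only if the hypothesis behind it keeps failing tests. However, a BRIA has no beliefs about outcomes and no view of the actions it passes over. Oesterheld et al.\ ask whether their requirement can be modified to imply coherence properties like those of logical induction.

Their theory also leaves open how fast such an agent can learn. Their construction is an auction in which each hypothesis needs its own allowance before it can bid, and overestimation is bounded by the total allowance. Funding $N$ hypotheses therefore gives a bound that is at least linear in $N$. When hypotheses are programs, this is exponential in their length.

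\subsection{Our Contribution}
We answer the coherence question in the setting where BRIAs are defined, with each outcome observed at the end of its round, and we determine the optimal learning rate.

We first show that a BRIA's estimates cannot in general be the expectations of unexploitable beliefs. We then give a criterion in which every conditional forecast carries an error bar. It implies both the BRIA criterion and the coherence properties, and it forces estimates and beliefs to agree on average.

Our main result is a deterministic market that meets this criterion in every environment. The bar on an action is proportional to the wealth-weighted disagreement between the hypotheses and the market's forecast. Hypotheses whose claims fall outside the bars receive a subsidy. The subsidies have a finite total, so the market remains unexploitable, yet they make the learning time logarithmic in the number of hypotheses.

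Finally, we prove matching lower bounds, and show that $X$ deliberately chosen experiments make the forecasts for all actions accurate to $O(\sqrt{K\log N/X})$ on average.

\subsection{Related Work}
Choosing forecasts by a fixed point so that continuous bets cannot win is due to \citet{kakade2004} and \citet{vovk2005}, and is the basis of logical induction. \citet{appel2025} use a market in which partial models bet according to their distance from the forecast, together with a bettor who guards against overestimation. We use both devices. Their accuracy guarantee concerns the actions that are played, and their decision rule is randomized.

For one-time decisions, \citet{othman2010} show that a deterministic choice distorts the incentives of a lone expert, and \citet{chen2011} restore honesty by randomizing over all actions. \citet{hudson2024} instead scores several predictors relative to one another, and pairs this with a decision rule that is optimistic or that seeks out disagreement. We use relative scores and versions of both rules. In that work every predictor knows the true distribution. Our hypotheses are not strategic, but any number of them may be wrong.

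\citet{chase2024} give a deterministic algorithm for apple tasting, a problem with two actions and binary advice. It raises the weights of experts whose advice was ignored, and our subsidy extends that device. Adding a measure of information to the predicted reward also appears in regularized information-directed sampling \citep{hao2022}.

Error bars that must always contain the truth are analyzed through the eluder dimension, which can be linear in $N$ \citep{russo2013}. \citet{xu2020} avoid this dependence for i.i.d.\ contexts and a fully specified reward model. \citet{gangrade2021} study a related trade-off between mistakes and abstentions using randomized classifiers. Lower bounds close to our regret lower bound are known for bandits with predictable rewards \citep{agarwal2012} and with expert advice \citep{ito2024}.

\section{Background and Definitions}
Let $\cO$ be a finite set of outcomes. In round $t=1,2,\dots$ there is a finite set $\cA_t$ of $K_t$ actions and a utility vector $u_t\in[0,1]^{\cO}$. The agent announces conditional forecasts $p_t=(p_{t,a})_a\in P_t=\Delta(\cO)^{\cA_t}$ and \emph{widths} $\rho_{t,a}\ge0$. An action $a_t$ is taken, the environment returns $y_t\in\Delta(\cO)$, and the reward is $r_t=u_t\cdot y_t$. An ordinary outcome is a vertex of $\Delta(\cO)$. Allowing other points covers arbitrary rewards in $[0,1]$.

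The environment may choose $y_t$ knowing everything so far, including $p_t$ and $a_t$. Outcomes of untaken actions are not defined. We write $x_+=\max\{x,0\}$.

There are two countable classes of participants. Both make their submissions at the start of each round, and these may depend on the past.

A \emph{trader} $k$ submits continuous positions $b_{k,t,a}:P_t\to\mathbb{R}^{\cO}$, measured per unit of capital. It cannot risk more than it has, so $b_{k,t,a}(p)\cdot(y-p_a)\ge-1$ for all $a$, $p$ and $y$.

A \emph{hypothesis} $i$ submits continuous maps $f_{i,t,a}:P_t\to[0,1]^{\cO}$ and $v_{i,t,a}:P_t\to[0,1]$. The pair $(f,v)$ is a \emph{claim} that, if $a$ is taken, $f\cdot y_t$ will be at least $v$ in expectation. The claim $(0,0)$ is empty. The \emph{gap} between a claim and the forecast is
\[
d_{i,t,a}(p)=\big(v_{i,t,a}(p)-f_{i,t,a}(p)\cdot p_a\big)_+ .
\]
For $b$, $f$, $v$ and $d$, an omitted argument is $p_t$ and an omitted action is $a_t$. We define a trader's \emph{capital}, and a hypothesis's \emph{excess} and \emph{record}, by
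\begin{align*}
C_{k,T}&=\prod_{t\le T}\big(1+b_{k,t}\cdot(y_t-p_{t,a_t})\big),\\
s_{i,t}&=\max_{a\in\cA_t}\,(d_{i,t,a}-\rho_{t,a})_+,\\
\Lambda_{i,T}&=\sum_{t\le T}d_{i,t}\big(f_{i,t}\cdot y_t-v_{i,t}+d_{i,t}/4\big).
\end{align*}
The excess measures how far a claim about any action lies outside its error bar. The record tracks how the claims about chosen actions turned out, with a small allowance for noise. Its stakes $d_{i,t}$ are fixed before the outcome is seen.

A hypothesis is \emph{sound} if $\mathbb{E}[f_{i,t}\cdot y_t\mid\mathcal{F}_t]\ge v_{i,t}$ for all $t$, where $\mathcal{F}_t$ contains everything that precedes $y_t$. Soundness concerns only the actions that are taken.

Two kinds of hypothesis are of particular interest. A \emph{promise hypothesis} recommends an action $c_{i,t}$ and promises a reward $h_{i,t}\in[0,1]$. It claims $(u_t,h_{i,t})$ for that action and makes empty claims for the others. A \emph{full prediction} $q\in\Delta(\cO)$ for action $a$ is expressed by $f_o=\min\{1,(q_o-p_{a,o})_+/\kappa\}$ and $v=f\cdot q$, for any small $\kappa>0$. Its gap is within $\kappa|\cO|$ of the total variation distance between $q$ and $p_a$.

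Following \citet{oesterheld2023}, a sequence of actions $a_t$ and estimates $e_t\in[0,1]$ is a \emph{BRIA} for a class of promise hypotheses if two things hold.
\begin{enumerate}
\item It does not overestimate: $\limsup_T\frac1T\sum_{t\le T}(e_t-r_t)\le0$.
\item It covers each hypothesis $i$. This means that either $h_{i,T}>e_T$ for only finitely many $T$, or there is a test set $M\subseteq\{t:a_t=c_{i,t}\}$ such that $\sum_{t\in M,\,t\le T}(r_t-h_{i,t})\to-\infty$ along those $T$.
\end{enumerate}

\section{Theoretical Results}
The obvious way to combine the two theories is to ask for a BRIA with $e_t=u_t\cdot p_{t,a_t}$ against which every trader's capital stays bounded. To see why this fails, take $\cO=\{0,1\}$ and $u_t=(0,1)$. A safe action always pays $1/2$ and a risky action always pays $0$. One hypothesis promises $1/2$ for the safe action, and another promises $1$ for the risky action. A single trader holds the position $-u_t$ on the risky action and nothing on the safe one.

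\begin{theorem}\label{thm:impossible}
In this example, if a BRIA announces forecasts that keep the trader's capital bounded, then $\limsup_t\,(e_t-u_t\cdot p_{t,a_t})\ge1/2$.
\end{theorem}
Proofs that do not appear in this section are in the technical appendix.

A BRIA has to keep testing the risky action while estimating at least $1/2$, but an unexploitable forecaster must learn that these tests will fail. The error bar gives this difference a place to go. Our criterion consists of three conditions.

\begin{condition}\label{c1}
For every trader $k$, $\sup_T C_{k,T}<\infty$.
\end{condition}
\begin{condition}\label{c2}
$\sum_{t\le T}\rho_{t,a_t}=o(T)$.
\end{condition}
\begin{condition}\label{c3}
For every hypothesis $i$, either $s_{i,T}>0$ for only finitely many $T$, or $\Lambda_{i,T}\to-\infty$ along those $T$.
\end{condition}
Condition~\ref{c1} is the logical induction criterion for bets that settle each round. Condition~\ref{c2} says that the bars on chosen actions are narrow on average. Condition~\ref{c3} says that only a discredited hypothesis can be left outside the bars again and again.

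The \emph{optimistic} decision rule chooses its action and estimate by
\[
a_t\in\arg\max_a\,(u_t\cdot p_{t,a}+\rho_{t,a}),\qquad e_t=\min\{1,\ u_t\cdot p_{t,a_t}+\rho_{t,a_t}\},
\]
with ties broken in a fixed order. To draw conclusions from Condition~\ref{c3}, we need to know that noise does not discredit a sound hypothesis.

\begin{lemma}\label{lem:record}
If $i$ is sound, then with probability at least $1-\delta$, for all $T$,
\[
\Lambda_{i,T}\ge\tfrac18\textstyle\sum_{t\le T}d_{i,t}^2-\ln(1/\delta).
\]
\end{lemma}

\begin{theorem}\label{thm:implies}
Suppose the traders include those with positions $-2^{-n}u_t$ for each $n\ge1$, and $d_{i,t,a}f_{i,t,a}/4$ for each hypothesis $i$. An optimistic agent that meets Conditions \ref{c1}--\ref{c3} has the following properties.
\begin{enumerate}
\item \emph{Rationality.} It is a BRIA for all promise hypotheses in the class.
\item \emph{Choices follow beliefs.} Both $e_t-u_t\cdot p_{t,a_t}$ and $\max_a u_t\cdot p_{t,a}-u_t\cdot p_{t,a_t}$ are nonnegative, and their averages over time tend to $0$.
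\item \emph{Calibration.} Let $\phi_{t,a}:P_t\to[0,1]$ be continuous and let $z_t\in[0,1]^{\cO}$. Suppose the traders $\pm2^{-n}\phi_{t,a}z_t$, $n\ge1$, are in the class. If the weights $\phi_t=\phi_{t,a_t}(p_t)$ have an infinite sum, then
\[
\frac{\sum_{t\le T}\phi_t\,z_t\cdot(y_t-p_{t,a_t})}{\sum_{t\le T}\phi_t}\to0 .
\]
\item \emph{Correct claims are learned.} If $i$ is sound, then almost surely $\sum_t d_{i,t}^2<\infty$, and in all but finitely many rounds $d_{i,t,a}\le\rho_{t,a}$ for every action $a$.
\end{enumerate}
\end{theorem}
Properties 3 and 4 correspond to what \citet{garrabrant2016} call unbiasedness from feedback and provability induction. Calibration holds on arbitrarily sparse sets of rounds, so it can include the rounds in which the agent is experimenting. The forecasts are also probability distributions in every round, so expectations are exactly linear and monotone for every action.

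It remains to show that the conditions can be met together. Algorithm~\ref{alg} gives every participant $j$ an initial wealth $\pi_j>0$. These sum to at most $1$ over the traders and to at most $1$ over the hypotheses. It also takes parameters $m_t>0$, $\epsilon_t>0$ and $\eta_t\in[0,1]$ satisfying
\begin{equation}\label{eq:budget}
\textstyle\sum_t K_t\eta_t/m_t\le3 .
\end{equation}
We assume that in each round only finitely many participants submit a nonzero position or a nonempty claim. An infinite class is handled by \emph{silencing} each participant until some entry round.

\begin{algorithm}[t]
\caption{A market that reports conditional forecasts with error bars}
\label{alg}
\begin{algorithmic}[1]
\State $w_{j,1}\gets\pi_j$ for every participant $j$
\For{$t=1,2,\dots$}
\State Let $Z_{t,a}(p)=\sum_k w_{k,t}b_{k,t,a}(p)+\frac14\sum_i w_{i,t}d_{i,t,a}(p)f_{i,t,a}(p)$
\State Find $p_t$ with $Z_{t,a}(p_t)\cdot(y-p_{t,a})\le2^{-t}$ for all $a\in\cA_t$, $y\in\Delta(\cO)$ \label{line:clear}
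\State $D_{t,a}\gets\sum_i w_{i,t}d_{i,t,a}^2$ and $\rho_{t,a}\gets m_tD_{t,a}+\epsilon_t$ for every $a$
\State Announce $p_t$ and $\rho_t$, then observe $a_t$ and $y_t$
\State $w_{k,t+1}\gets w_{k,t}\big(1+b_{k,t}\cdot(y_t-p_{t,a_t})\big)$ for every trader $k$
\State $g_{i,t}\gets d_{i,t}\big(f_{i,t}\cdot(y_t-p_{t,a_t})-d_{i,t}/2\big)$ for every hypothesis $i$
\State $w_{i,t+1}\gets w_{i,t}(1+g_{i,t}/4)(1+\eta_ts_{i,t})$ for every hypothesis $i$
\EndFor
\end{algorithmic}
\end{algorithm}

The quantity $g_{i,t}$ is the hypothesis's quadratic score relative to the market's. We call $D_{t,a}$ the \emph{disagreement} about $a$, and $1+\eta_ts_{i,t}$ the \emph{subsidy} factor.

\begin{theorem}\label{thm:market}
Algorithm~\ref{alg} is well defined. For every sequence of actions and outcomes, and every $T$, $k$ and $i$:
\begin{enumerate}
\item[(a)] $C_{k,T}\le4/\pi_k$;
\item[(b)] $\sum_{t\le T}(\rho_{t,a_t}-\epsilon_t)/m_t\le32$;
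\item[(c)] $\sum_{t\le T}\eta_ts_{i,t}\le2\ln(4/\pi_i)-\Lambda_{i,T}/2$;
\item[(d)] if $s_{i,T}>0$, then $\Lambda_{i,T-1}\le-4\ln(4\pi_im_T\epsilon_T)$.
\end{enumerate}
\end{theorem}
All of our upper bounds follow from this theorem, so we prove it here.

\begin{proof}
First, we show that line~\ref{line:clear} has a solution. Consider the map on $P_t$ that replaces each $p_a$ by the Euclidean projection of $p_a+Z_{t,a}(p)$ onto $\Delta(\cO)$. It is continuous, so it has a fixed point by Brouwer's theorem. At that point, the optimality condition for projections gives $Z_{t,a}(p)\cdot(y-p_a)\le0$ for all $a$ and $y$.

Next, we bound the scores. Drop the subscripts, write $p$ for $p_{t,a_t}$, and suppose $d>0$, so that $v=f\cdot p+d$. Then
\[
g=\tfrac12\big[(f\cdot y-f\cdot p)^2-(f\cdot y-v)^2\big]=d\Big(f\cdot y-\frac{f\cdot p+v}{2}\Big).
\]
Hence $|g|\le\min\{1/2,d\}$ and $g=d(f\cdot y-v+d/2)$. Both statements also hold when $d=0$. In particular, hypotheses always have positive wealth. Traders have nonnegative wealth by definition.

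We now bound the cost of the subsidy. For $\rho>0$, the inequality $(d-2\rho)^2\ge0$ gives $(d-\rho)_+\le d^2/(4\rho)$. Therefore
\[
\sum_iw_{i,t}s_{i,t}\le\sum_a\sum_iw_{i,t}\frac{d_{i,t,a}^2}{4\rho_{t,a}}=\sum_a\frac{D_{t,a}}{4\rho_{t,a}}\le\frac{K_t}{4m_t}.
\]
Since $1+g_{i,t}/4\le9/8$, the subsidy adds at most $K_t\eta_t/(3m_t)$ to the total wealth $W_t=\sum_jw_{j,t}$. By the definitions of $Z$ and $g$, the rest of the update changes the total by exactly $Z_{t,a_t}(p_t)\cdot(y_t-p_{t,a_t})-D_{t,a_t}/8$. So
\[
W_{t+1}\le W_t+2^{-t}-\frac{D_{t,a_t}}8+\frac{K_t\eta_t}{3m_t}.
\]
Summing, and using $W_1\le2$ and \eqref{eq:budget}, we get
\begin{equation}\label{eq:wealth}
W_{T+1}+\frac18\sum_{t\le T}D_{t,a_t}\le4 .
\end{equation}
This gives (a), because $w_{k,T+1}=\pi_kC_{k,T}$. It gives (b), because $D_{t,a}=(\rho_{t,a}-\epsilon_t)/m_t$.

For the remaining parts, we bound a hypothesis's wealth from below. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
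\begin{equation}\label{eq:log}
\ln(1+g/4)\ge\frac g4-\frac{d^2}{16}=\frac14\,d\,(f\cdot y-v+d/4).
\end{equation}
Also $\ln(1+x)\ge x/2$ on $[0,1]$. Together these give
\begin{equation}\label{eq:growth}
\ln w_{i,T+1}\ge\ln\pi_i+\frac14\Lambda_{i,T}+\frac12\sum_{t\le T}\eta_ts_{i,t}.
\end{equation}
By \eqref{eq:wealth} we have $w_{i,T+1}\le4$, which proves (c).

Finally, suppose $s_{i,T}>0$. Then some action has a gap $d>\rho_{T,a}\ge m_Tw_{i,T}d^2+\epsilon_T$. Thus
\[
\epsilon_T<d-m_Tw_{i,T}d^2\le\frac1{4m_Tw_{i,T}},
\]
so $w_{i,T}<1/(4m_T\epsilon_T)$. Applying \eqref{eq:growth} at time $T-1$ proves (d).
\end{proof}

The proof rests on one budget. The bets are zero-sum up to the tolerance $2^{-t}$, and taking an action removes wealth in proportion to the disagreement about it, whatever the outcome. Wide bars therefore cannot be chosen often. A hypothesis left outside a bar grows exponentially until it either widens the bar or loses its gains on the actions that are taken. This growth is cheap to fund, because a bar is narrow only when little wealth lies far outside it. Hypotheses that dispute the same action widen its bar together, so the cost depends on the number of actions and not on the number of hypotheses.

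A trader can still hold down the forecast for an action that is never taken. Doing so against a hypothesis raises the disagreement about that action, which makes the optimistic rule more willing to try it.

\begin{theorem}\label{thm:exists}
For any countable classes of traders and hypotheses, some deterministic agent meets Conditions \ref{c1}--\ref{c3} in every environment, however fast $K_t$ grows. The agent is computable if utilities and outcomes are rational and the participants are a computable list of programs that return rational values on rational inputs.
\end{theorem}
Theorems \ref{thm:implies} and \ref{thm:exists} answer the question of Oesterheld et al. Theorem~\ref{thm:impossible} shows that the average in Condition~\ref{c2} cannot be replaced by $\rho_{t,a_t}\to0$.

\subsection{Learning Rates}
From here on, suppose $K_t\le K$. For a class of $N$ hypotheses and a confidence level $\delta\in(0,1)$, let $L=\ln(4N/\delta)$. Given a horizon $T$ and $0<m\le KT$, the \emph{market at scale $m$} is Algorithm~\ref{alg} run for $T$ rounds with
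\[
\pi_i=1/N,\qquad m_t=m,\qquad\epsilon_t=m/T,\qquad\eta_t=m/(KT).
\]

\begin{theorem}\label{thm:bars}
Under any decision rule and with any traders, the market at scale $m$ has $\sum_{t\le T}\rho_{t,a_t}\le33m$. For each sound hypothesis $i$, with probability at least $1-\delta$,
\[
\sum_{t\le T}s_{i,t}\le\frac{2KTL}{m}.
\]
\end{theorem}
The second bound applies to claims about all actions, although soundness was assumed only for those taken. Since the decision rule is arbitrary, the market can also advise a separate decision maker whose preferences it does not know.

For a promise hypothesis, define the \emph{regret} $R_{i,T}=\sum_{t\le T}(h_{i,t}-r_t)$.

\begin{theorem}\label{thm:regret}
Let the agent be optimistic, and let $i$ be a sound promise hypothesis. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Let $L\le T$. Use the market at scale $\sqrt{KTL}/4$, and include the trader $-u_t/(2\sqrt T)$ with initial wealth $1/2$. Then $R_{i,T}\le22\sqrt{KTL}$.
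\item[(b)] For countable classes, use $m_t=\sqrt{Kt}\ln^2(t+2)$, $\eta_t=1/\sqrt{Kt}$ and $\epsilon_t=1/\sqrt t$. For each $n\ge1$, include the trader $-2^{-n}u_t$ with initial wealth $2^{-n-1}$ and entry round $n$. Then Conditions \ref{c1}--\ref{c3} hold, and if $i$ has entry round $\tau_i$, then for all $T$,
\[
R_{i,T}\le\tau_i+O\Big(\sqrt{KT}\,\Big(\ln\frac1{\pi_i\delta}+\ln^2(T+2)\Big)\Big).
\]
\end{enumerate}
\end{theorem}
For example, give a program of length $\ell$ in a prefix-free code the wealth $2^{-\ell}$ and the entry round $\ell$. If its promises are sound, the average regret falls below $\alpha$ after $\widetilde O(K\ell^2/\alpha^2)$ rounds.

The bounds for a fixed horizon cannot be improved, even by agents that randomize and ignore the traders.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following hold whenever $K\ge2$, $N\ge\max\{(KT)^2,2^{24}\}$ and $K\ln N\le cT$.
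\begin{enumerate}
\item[(a)] Let $K\ln N\le B\le cT$. There are $N$ hypotheses and a decision rule such that every randomized forecaster faces some environment with a sound hypothesis $i$ in which, with probability at least $3/4$,
\[
\sum_{t\le T}\rho_{t,a_t}>B\qquad\text{or}\qquad\sum_{t\le T}s_{i,t}\ge\frac{cKT\ln N}{B}.
\]
\item[(b)] There are $N$ promise hypotheses such that every randomized agent faces some environment with a sound hypothesis $i$ for which $\mathbb{E}[R_{i,T}]\ge c\sqrt{KT\ln N}$.
\end{enumerate}
\end{theorem}
In this range, requiring the agent to be deterministic and to hold unexploitable beliefs costs only a constant factor in worst-case regret.

\subsection{Untaken Actions}
An optimistic agent may leave a wide bar on an action that is clearly inferior. Sometimes we want accurate forecasts for every action, and are willing to spend a limited number of rounds to get them. The \emph{disagreement-seeking} rule with threshold $\theta$ takes an action with the widest bar whenever that width is at least $\theta$. We call such a round an \emph{experiment}. In all other rounds, any action may be taken.

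\begin{theorem}\label{thm:untaken}
Let $KL\le X\le T$. Use the market at scale $m=\sqrt{KLX}/4$ and the threshold $\theta=33m/X$. Then there are at most $X$ experiments, and for each sound hypothesis $i$, with probability at least $1-\delta$,
\[
\frac1T\sum_{t\le T}\max_{a\in\cA_t}d_{i,t,a}\le25\sqrt{\frac{KL}{X}}.
\]
\end{theorem}
When $i$ makes full predictions, this bounds the total variation distance between its predictions and the forecasts, up to the arbitrarily small term $\kappa|\cO|$. The bound does not otherwise depend on the number of outcomes. It holds even though the environment can tell which rounds are experiments.

\section{Discussion and Future Direction}
Bounded inductive rationality and unexploitable belief are compatible, provided the agent distinguishes what it expects from what it is not yet willing to rule out. A single market supplies both. Its prices are the beliefs, and the disagreement behind those prices tells the agent when to try something else.

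Our results have three limitations. First, the rates count rounds and not computation. Algorithm~\ref{alg} evaluates every active hypothesis and searches for an approximate fixed point, so it does not match the small overhead of the auction of Oesterheld et al. Second, bets settle at the end of each round, and we do not treat the properties of logical inductors that concern undecided sentences. Third, our lower bounds need $N\ge(KT)^2$, and better rates may be possible for small classes.

Like a BRIA, our agent also evaluates an action by its immediate reward. Extending the criterion to claims about long-run value is a natural next step.

\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2012)]{agarwal2012}
A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~Schapire. Contextual bandit learning with predictable rewards. \emph{AISTATS}, 2012.
\bibitem[Appel and Kosoy(2025)]{appel2025}
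A.~Appel and V.~Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
\bibitem[Chase and Mehalel(2024)]{chase2024}
Z.~Chase and I.~Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
\bibitem[Chen et~al.(2011)]{chen2011}
Y.~Chen, I.~Kash, M.~Ruberry, and V.~Shnayder. Decision markets with good incentives. \emph{WINE}, 2011.
\bibitem[Gangrade et~al.(2021)]{gangrade2021}
A.~Gangrade, A.~Kag, A.~Cutkosky, and V.~Saligrama. Online selective classification with limited feedback. \emph{NeurIPS}, 2021.
\bibitem[Garrabrant et~al.(2016)]{garrabrant2016}
S.~Garrabrant, T.~Benson-Tilsen, A.~Critch, N.~Soares, and J.~Taylor. Logical induction. arXiv:1609.03543, 2016.
\bibitem[Hao and Lattimore(2022)]{hao2022}
B.~Hao and T.~Lattimore. Regret bounds for information-directed reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Hudson(2024)]{hudson2024}
R.~Hudson. Joint scoring rules: Zero-sum competition avoids performative prediction. arXiv:2412.20732, 2024.
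\bibitem[Ito(2024)]{ito2024}
S.~Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. \emph{NeurIPS}, 2024.
\bibitem[Kakade and Foster(2004)]{kakade2004}
S.~Kakade and D.~Foster. Deterministic calibration and Nash equilibrium. \emph{COLT}, 2004.
\bibitem[Oesterheld et~al.(2023)]{oesterheld2023}
C.~Oesterheld, A.~Demski, and V.~Conitzer. A theory of bounded inductive rationality. \emph{TARK}, 2023. arXiv:2307.05068.
\bibitem[Othman and Sandholm(2010)]{othman2010}
A.~Othman and T.~Sandholm. Decision rules and decision markets. \emph{AAMAS}, 2010.
\bibitem[Russo and Van~Roy(2013)]{russo2013}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Xu and Zeevi(2020)]{xu2020}
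Y.~Xu and A.~Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.
\end{thebibliography}

\appendix
\section{Technical Appendix}

\subsection{The Criterion}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
The first hypothesis keeps its promise exactly, so its sum over any test set is $0$. Coverage then requires $e_t\ge1/2$ for all large $t$.

Rewards never exceed $1/2$ and the agent does not overestimate, so $e_t<1$ infinitely often. Covering the second hypothesis therefore requires taking the risky action infinitely often. In each such round the trader's capital is multiplied by $1+u_t\cdot p_{t,a_t}$, and in other rounds it is unchanged. If the capital is bounded, then $u_t\cdot p_{t,a_t}\to0$ along the risky rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:record}]
Given $\mathcal{F}_t$, the variable $x_t=f_{i,t}\cdot y_t-v_{i,t}$ has nonnegative mean and lies in an interval of length $1$. Hoeffding's lemma gives $\mathbb{E}[e^{-d_{i,t}x_t}\mid\mathcal{F}_t]\le e^{d_{i,t}^2/8}$. So $\exp\big(-\sum_{t\le T}(d_{i,t}x_t+d_{i,t}^2/8)\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $1/\delta$ for all $T$ with probability at least $1-\delta$. Since $\Lambda_{i,T}=\sum_{t\le T}(d_{i,t}x_t+d_{i,t}^2/4)$, the lemma follows.
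\end{proof}

We will use one inequality several times. Consider a trader with positions $\pm\lambda\phi_{t,a}z_t$, where $0<\lambda\le1/2$, $\phi_{t,a}\in[0,1]$ and $z_t\in[0,1]^{\cO}$, and let $C_T$ be its capital. From $\ln(1+x)\ge x-x^2$ and $|z_t\cdot(y_t-p_{t,a_t})|\le1$, we get
\begin{equation}\label{eq:trader}
\pm\sum_{t\le T}\phi_t\,z_t\cdot(y_t-p_{t,a_t})\le\frac{\ln C_T}{\lambda}+\lambda\sum_{t\le T}\phi_t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:implies}]
The optimistic rule gives
\[
u_t\cdot p_{t,a_t}\le\max_au_t\cdot p_{t,a}\le e_t\le u_t\cdot p_{t,a_t}+\rho_{t,a_t},
\]
so property 2 follows from Condition~\ref{c2}.

For property 3, divide \eqref{eq:trader} by $\sum_{t\le T}\phi_t$. By Condition~\ref{c1}, the limit superior of the absolute value of the ratio is at most $2^{-n}$ for every $n$.

For property 1, the same argument applied to the traders $-2^{-n}u_t$ shows that $\limsup_T\frac1T\sum_{t\le T}(u_t\cdot p_{t,a_t}-r_t)\le0$. With property 2, this shows that the agent does not overestimate.

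Now let $i$ be a promise hypothesis. If $h_{i,T}>e_T$, then $e_T<1$, so $e_T\ge u_T\cdot p_{T,a}+\rho_{T,a}$ for every $a$. Taking $a=c_{i,T}$ shows that $s_{i,T}>0$. If there are infinitely many such $T$, then $\Lambda_{i,T}\to-\infty$ along them by Condition~\ref{c3}. Let $M=\{t:a_t=c_{i,t},\ r_t<h_{i,t}\}$. Since $d_{i,t}\in[0,1]$, and $d_{i,t}=0$ unless $a_t=c_{i,t}$,
\[
\sum_{t\in M,\,t\le T}(r_t-h_{i,t})\le\sum_{t\le T}d_{i,t}(r_t-h_{i,t})\le\Lambda_{i,T}.
\]
So $i$ is covered. The set $M$ is chosen in hindsight, as the definition allows. The middle sum also tends to $-\infty$, and its weights are fixed before each outcome.

For property 4, the trader $d_{i,t,a}f_{i,t,a}/4$ multiplies its capital in each round by at least $1+g_{i,t}/4$, with $g_{i,t}$ defined as in Algorithm~\ref{alg}. Inequality \eqref{eq:log} holds for any forecasts, so this trader's capital is at least $e^{\Lambda_{i,T}/4}$. By Condition~\ref{c1}, $\Lambda_{i,T}$ is bounded above. By Lemma~\ref{lem:record}, $\Lambda_{i,T}-\frac18\sum_{t\le T}d_{i,t}^2$ is almost surely bounded below. Hence $\sum_td_{i,t}^2<\infty$ and $\Lambda_{i,T}$ is bounded below. Condition~\ref{c3} then implies that $s_{i,t}>0$ only finitely often.
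\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exists}]
List the participants, give the $j$th the wealth $2^{-j}$, and silence it before round $j$. Silencing removes finitely many factors from a capital and finitely many terms from a record. It therefore suffices to check the conditions for the silenced participants.

Run Algorithm~\ref{alg} with any parameters satisfying \eqref{eq:budget} such that $m_t$ is nondecreasing, $m_t=o(t)$, $\epsilon_t\to0$ and $m_t\epsilon_t\to\infty$. One choice that works for all $K_t$ is $m_t=\lceil t^{3/4}\rceil$, $\epsilon_t=1/\lceil\sqrt t\,\rceil$ and $\eta_t=0$.

Theorem~\ref{thm:market}(a) gives Condition~\ref{c1}. Part (b) gives $\sum_{t\le T}\rho_{t,a_t}\le32m_T+\sum_{t\le T}\epsilon_t=o(T)$, which is Condition~\ref{c2}. Part (d), together with $\Lambda_{i,T}\le\Lambda_{i,T-1}+5/4$, gives Condition~\ref{c3}.

For computability, line~\ref{line:clear} needs to be checked only at the vertices $y$. By continuity it holds in a neighborhood of the fixed point, so a search through the rational points of $P_t$ terminates. With the parameters above, every other step is rational arithmetic.
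\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:bars}]
The parameters satisfy $\eta_t\le1$ and $\sum_{t\le T}K_t\eta_t/m_t\le1$. Theorem~\ref{thm:market}(b) bounds the total width by $32m+m$. By part (c) and Lemma~\ref{lem:record}, with probability at least $1-\delta$,
\[
\frac m{KT}\sum_{t\le T}s_{i,t}\le2\ln(4N)+\tfrac12\ln(1/\delta)\le2L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
For $a=c_{i,t}$, optimism gives
\[
h_{i,t}\le u_t\cdot p_{t,a}+d_{i,t,a}\le u_t\cdot p_{t,a}+\rho_{t,a}+s_{i,t}\le u_t\cdot p_{t,a_t}+\rho_{t,a_t}+s_{i,t}.
\]
Subtracting $r_t$ and summing,
\begin{equation}\label{eq:regret}
R_{i,T}\le\sum_{t\le T}\rho_{t,a_t}+\sum_{t\le T}s_{i,t}+\sum_{t\le T}u_t\cdot(p_{t,a_t}-y_t).
\end{equation}

(a) By Theorem~\ref{thm:bars}, the first two sums total at most $(33/4+8)\sqrt{KTL}$. The added trader has capital at most $8$. By \eqref{eq:trader}, the third sum is at most $2\sqrt T\ln8+\sqrt T/2\le5\sqrt T$. Since $KL\ge1$, the bound follows.

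(b) We have $\sum_tK_t\eta_t/m_t\le\sum_t1/(t\ln^2(t+2))\le3$. The parameters also meet the requirements in the proof of Theorem~\ref{thm:exists}, so the three conditions hold.

Apply \eqref{eq:regret} to the silenced version of $i$, which is sound. This changes the regret by at most $\tau_i$. By Theorem~\ref{thm:market}(b), the first sum is at most $32m_T+2\sqrt T$. Since $\eta_t$ is decreasing, part (c) and Lemma~\ref{lem:record} bound the second sum by $2\sqrt{KT}\ln(4/(\pi_i\delta))$, for all $T$ at once. For the third sum, take the least $n\ge1$ with $2^n\ge\sqrt T$. Trader $n$ has capital at most $2^{n+3}$, so \eqref{eq:trader} bounds the sum by
\[
n+2^n\ln(2^{n+3})+2^{-n}T=O\big(\sqrt T\ln(T+2)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:untaken}]
Each experiment adds at least $\theta$ to $\sum_t\rho_{t,a_t}$, which is at most $33m=\theta X$ by Theorem~\ref{thm:bars}. So there are at most $X$ experiments. The widest bar equals $\rho_{t,a_t}$ in an experiment, and is below $\theta$ in any other round. Hence $\sum_t\max_a\rho_{t,a}\le\theta X+\theta T\le2\theta T$. Since $d_{i,t,a}\le\rho_{t,a}+s_{i,t}$, Theorem~\ref{thm:bars} bounds the average in question by
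\[
2\theta+\frac{2KL}m=\Big(\frac{33}2+8\Big)\sqrt{\frac{KL}X}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}
Let $\cO=\{0,1\}$ and $u_t=u=(0,1)$. Action $0$ is \emph{safe} and actions $1,\dots,K-1$ are \emph{risky}. A \emph{word} is a sequence $x\in\{0,\dots,K-1\}^T$. Round $t$ is a \emph{match} for $x$ if $a_t=x_t\ne0$.

In the environment $E_x$, the reward is a fresh Bernoulli variable. Its mean is $3/4$ for the safe action, $1$ in a match, and $1/2$ otherwise. The reference environment $E_0$ is the same, except that every risky action has mean $1/2$. A \emph{player} is a possibly randomized rule that chooses an action $a_t$ and a guess $\gamma_t\in\{0,\dots,K-1\}$ in each round, based on the past.

\begin{lemma}\label{lem:words}
Let $K\ge2$ and $N\ge\max\{(KT)^2,2^{24}\}$, and let $X$ be an integer with $K\ln N\le X\le T/800$. There is a list of $N$ words with the following property. For every player, there is a word $x$ on the list such that in $E_x$, with probability at least $3/4$, both of the following hold.
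\begin{enumerate}
\item[(i)] Fewer than $X/2$ of the first $X$ risky plays are matches.
\item[(ii)] If there are at most $X$ risky plays, then at least $KT\ln N/(2500X)$ rounds have $a_t=0$ and $\gamma_t\ne x_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=\lfloor(\log_2N)/12\rfloor$ and $\beta=H/(24X)$. Then $H\ge2$, $64^H\le\sqrt N$ and $(\ln N)/13\le H\le\ln N\le X/2$. Also $K\beta\le1$.

Fix sequences $a$ and $\gamma$ of actions and guesses. Call a word $x$ \emph{bad} for them in either of two cases:
\begin{itemize}
\item at least $H$ of the first $X$ risky plays are matches;
\item there are at most $X$ risky plays, and fewer than $(K-1)\beta T/4$ safe rounds have $\gamma_t\ne x_t$.
\end{itemize}
We have $(K-1)\beta T/4\ge KHT/(192X)\ge KT\ln N/(2500X)$. So a word that is not bad satisfies (i) and (ii).

First, we construct the list. Draw a word with independent letters, each equal to any given risky action with probability $\beta$ and to $0$ otherwise. The first case has probability at most $\binom XH\beta^H\le(e/24)^H\le8^{-H}$. The second case can occur only if there are at least $T/2$ safe rounds. In each of them, $x_t\ne\gamma_t$ has probability at least $\min\{(K-1)\beta,1-\beta\}=(K-1)\beta$. By the multiplicative Chernoff bound, the second case has probability at most
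\[
e^{-\beta T/16}\le e^{-800H/384}\le8^{-H}.
\]

Now draw $N$ words independently. By Hoeffding's inequality, the fraction that are bad for $(a,\gamma)$ exceeds $3\cdot8^{-H}$ with probability at most $\exp(-2N64^{-H})\le e^{-2\sqrt N}$. There are $K^{2T}<e^{2\sqrt N}$ pairs $(a,\gamma)$. So some list has a bad fraction of at most $3\cdot8^{-H}$ for every pair. Fix such a list.

Next, we compare the environments. Write $\Pr_x$ and $\Pr_0$ for probabilities when the player faces $E_x$ and $E_0$. A partial transcript with $j$ matches is at most $2^j$ times as likely under $E_x$ as under $E_0$. The first case of badness is determined by the transcript up to the $H$th match. If $x$ is bad only through the second case, the whole transcript contains fewer than $H$ matches. Hence $\Pr_x(x\text{ is bad})\le2^H\Pr_0(x\text{ is bad})$. Averaging over the list,
\[
\frac1N\sum_x{\Pr}_x(x\text{ is bad})\le2^H\cdot3\cdot8^{-H}\le\frac3{16}.
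\]
Some word on the list therefore has $\Pr_x(x\text{ is bad})\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $X=\lceil8B\rceil\le9B$. For small enough $c$, Lemma~\ref{lem:words} applies. Each word $x$ on the list defines a hypothesis. It claims $(u,1)$ for the action $x_t$ if that action is risky, claims $(\mathbf1-u,1/2)$ for every other risky action, and makes the empty claim for the safe action. This hypothesis is sound in $E_x$.

The decision rule takes a risky action of width at least $1/8$ if there is one, and the safe action otherwise. Let $\gamma_t$ be the first risky action with $u\cdot p_{t,a}\ge3/4$, or $0$ if there is none. Any forecaster now defines a player. Take the word $x$ given by the lemma, let $i$ be its hypothesis, and suppose (ii) holds.

If there are more than $X$ risky plays, the total width exceeds $X/8\ge B$. Otherwise, consider a safe round with $\gamma_t\ne x_t$. All risky widths in this round are below $1/8$. If $\gamma_t=0$, then $x_t$ is risky and $u\cdot p_{t,x_t}<3/4$, so the gap on $x_t$ exceeds $1/4$. If $\gamma_t\ne0$, the gap on $\gamma_t$ is $u\cdot p_{t,\gamma_t}-1/2\ge1/4$. In both cases $s_{i,t}\ge1/8$. By (ii),
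\[
\sum_{t\le T}s_{i,t}\ge\frac{KT\ln N}{8\cdot2500\cdot9B}.
\]

(b) Let $X=\lceil\sqrt{KT\ln N}\,\rceil$. For small enough $c$, Lemma~\ref{lem:words} again applies. The hypothesis for a word $x$ recommends $x_t$, and promises $1$ if $x_t$ is risky and $3/4$ if it is safe. It is sound in $E_x$. Any agent defines a player with $\gamma_t=0$ in every round. Take the word $x$ given by the lemma, and let $i$ be its hypothesis.

In $E_x$, the promise minus the mean reward of the chosen action is nonnegative in every round. It is at least $1/4$ for a risky play that is not a match, and for a safe play when $x_t\ne0$. When (i) and (ii) hold, there are at least $X/2$ rounds of the first kind or at least $KT\ln N/(2500X)$ of the second. Hence
\[
\mathbb{E}[R_{i,T}]\ge\frac34\cdot\frac14\cdot\min\Big\{\frac X2,\ \frac{KT\ln N}{2500X}\Big\}\ge c\sqrt{KT\ln N}
\]
for small enough $c$.
\end{proof}

\end{document}
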